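# A Short Proof of Mosco's Convergence Theorem for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $T$ be a monotone hemicontinuous map from a real reflexive Banach space $X$ to its dual, and let $K$ be a non-empty closed convex subset of its domain. We are concerned with the inequality

$$u\in K:\quad \langle Tu,v-u\rangle\geqslant 0\qquad\text{for all } v\in K, \tag{1}$$

and with perturbations of the same kind,

$$u_n\in K_n:\quad \langle T_nu_n,v-u_n\rangle\geqslant 0\qquad\text{for all } v\in K_n. \tag{$1_n$}$$

The main theorem of U. Mosco (*12*), his Theorem A, treats uniformly bounded maps $T_n$ whose graphs approximate the graph of $T$, and sets $K_n$ which converge to $K$ in the sense now named after him. It says that weak limits of solutions of $(1_n)$ solve (1), and that a further condition of uniform monotonicity type makes the convergence strong. It also says that the $u_n$ exist and stay bounded if the $T_n$ are uniformly coercive and $0\in K_n$.

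The proof in (*12*) uses Minty's lemma, three separate passages to the limit, an a priori estimate, and the existence theorem of Browder and Hartman–Stampacchia, which is quoted. We keep Minty's lemma and replace the rest by two short arguments. One chain of inequalities identifies the limit and also gives the strong convergence. One minimization of a sum of squares gives existence, and the bound comes with it. Only the basic facts on weak convergence and weak compactness are assumed. We use no existence, fixed point, minimax or KKM theorem, and no finite-dimensional approximation.

Section 0 contains the definitions and the sources of the ideas. Theorem A is stated in Section 1 and proved in Section 2.

Sections 3 and 4 are not needed for Theorem A. They show that the same two arguments give Mosco's Theorem C on the regularized maps $T_n+n^{-\alpha}M$, where $M$ is bounded, monotone and hemicontinuous and the data converge faster than $n^{-\alpha}$. Here we obtain more than (*12*): if (1) is solvable, coerciveness of $M$ suffices to bound the regularized solutions, and the growth conditions imposed there on $M$, $T_n$ and $K_n$ can be dropped.

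## 0. Preliminary Remarks

### 1. *Notation*

Throughout, $X$ is a real reflexive Banach space with dual $X^*$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The closed ball with centre $y$ and radius $r$ is $B(y,r)$, and $t^+=\max\{t,0\}$. A subsequence is indexed by an infinite set $N$ of positive integers, and its limits are taken along $N$.

We use three standard facts. Bounded closed convex subsets of $X$ are weakly compact; bounded sequences have weakly convergent subsequences; weakly convergent sequences are bounded.

### 2. *Definitions*

A map $A$ of $D(A)\subset X$ into $X^*$ is *monotone* if $\langle Au-Av,u-v\rangle\geqslant0$ for all $u,v\in D(A)$. It is *hemicontinuous* if $D(A)$ is convex and $A$ is continuous from each segment in $D(A)$ to the weak topology of $X^*$. It is *bounded* if it takes bounded sets to bounded sets. Maps $A_n$ are *uniformly bounded* if $\bigcup_n A_n(B\cap D(A_n))$ is bounded for each bounded $B\subset X$. For $K\subset D(A)$ put

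$$S(A,K)=\{u\in K:\ \langle Au,v-u\rangle\geqslant0\ \text{ for all } v\in K\}.$$

For sets $S_n\subset X$, let $\text{w-}\overline{\mathrm{Lim}}\,S_n$ be the set of weak limits of all subsequences $x_n\in S_n$, $n\in N$. We write $K=\mathrm{Lim}\,K_n$ if $\text{w-}\overline{\mathrm{Lim}}\,K_n\subset K$ and each $v\in K$ is the strong limit of vectors $y_n\in K_n$, defined for all large $n$.

### 3. *References for the Method*

Lemma 2.1 is the classical lemma of G. J. Minty (*11*) and F. E. Browder (*4*), in local form. The two approximating sequences in (2.2) are Mosco's. Our change is to keep the intermediate terms of that chain, so that it does the work of Lemmas 4.2 and 4.3 and the Sublemma of (*12*) at once. Another route to convergence theorems goes through the pseudomonotonicity of H. Brezis (*2*). See for instance (*9*), Proposition 7, where the operator is fixed and strongly monotone and existence is quoted.

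The existence theorem is due to Browder (*4*) and to P. Hartman and G. Stampacchia (*7*). Lemma 2.2 is a form of it, and neither its statement nor the device of truncating by a ball is new. Its core is Minty's theorem (*10*) on finite systems of linear inequalities. Elementary proofs are known. That of A. Granas and M. Lassonde (*6*), see also (*8*), first verifies a KKM covering condition, and then proves an intersection principle for convex sets by induction and a minimization. For the finite-dimensional case see also J.-P. Crouzeix (*5*). We bypass both the covering condition and the induction by differentiating a sum of squared positive parts at its minimum. This function is borrowed from the treatment of symmetric games by G. W. Brown and J. von Neumann (*3*).

Regularization with perturbed convex sets was studied further in (*1*). Our claim of weaker hypotheses in Theorem C refers to the statement in (*12*).

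## 1. Coercive Mappings

The hypotheses are those of (*12*), with the same numbers.

**I.** *The maps $T$ and $T_n$ are monotone and hemicontinuous, and the $T_n$ are uniformly bounded. For each $v\in D(T)$ there are $z_n\in D(T_n)$ with $z_n\to v$ and $T_nz_n\to Tv$.*

**II.** *The sets $K\subset D(T)$ and $K_n\subset D(T_n)$ are closed and convex, $K\neq\varnothing$, and $K=\mathrm{Lim}\,K_n$.*

**III.** *For each $u\in K$ there is a continuous strictly increasing function $\beta$ with values in $[0,+\infty]$ and $\beta(0)=0$, having the following property. Given a bounded set $B$ and $\sigma>0$, for all large $n$ we have*

$$\beta(\|v-u\|)\leqslant|\langle T_nv-Tu,v-u\rangle|+\sigma\qquad\text{for all } v\in B\cap D(T_n).$$

**IV.** *There is a function $c:(0,+\infty)\to[0,+\infty]$, with $c(r)\to+\infty$ as $r\to+\infty$, such that $\langle T_nv,v\rangle\geqslant\|v\|\,c(\|v\|)$ for all $n$ and all non-zero $v\in K_n$.*

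**Theorem A** (Mosco). *Assume* I *and* II.

(a) *If $u_n\in S(T_n,K_n)$ for $n\in N$ and $u_n\rightharpoonup u$, then $u\in S(T,K)$ and*

$$\langle T_nu_n-Tu,u_n-u\rangle\to0. \tag{1.1}$$

*If* III *also holds, then $u_n\to u$.*

(b) *If some bounded set meets $S(T_n,K_n)$ for all large $n$, then*

$$\varnothing\neq\text{w-}\overline{\mathrm{Lim}}\,S(T_n,K_n)\subset S(T,K).$$

*If moreover $S(T,K)=\{u\}$, then every bounded subsequence $u_n\in S(T_n,K_n)$, $n\in N$, converges weakly to $u$.*

(c) *If* IV *holds and $0\in K_n$ for every $n$, then there is a bounded set $B$ such that $\varnothing\neq S(T_n,K_n)\subset B$ for all large $n$.*

## 2. Proof of Theorem A

In both lemmas, $A$ is a monotone hemicontinuous map and $K$ is any closed convex subset of $D(A)$.

### 1. *Convergence*

**Lemma 2.1.** *If $u\in S(A,K)$, then*

$$\langle Az,u-z\rangle\leqslant0 \tag{2.1}$$

*for all $z\in K$. Conversely, if $u\in K$ satisfies* (2.1) *for all $z\in K$ in some ball about $u$, then $u\in S(A,K)$.*

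*Proof.* For a solution $u$, monotonicity gives $\langle Az,u-z\rangle\leqslant\langle Au,u-z\rangle\leqslant0$. Conversely, let $v\in K$ and $z=u+t(v-u)$. For small $t>0$, (2.1) gives $\langle Az,v-u\rangle\geqslant0$. Let $t\to0$. ∎

*Proof of* (a). By II, $u\in K$. Fix $v\in K$, and choose $y_n\in K_n$ and $z_n\in D(T_n)$ with $y_n\to v$, $z_n\to v$ and $T_nz_n\to Tv$. Since $(u_n)$ is bounded, so is $(T_nu_n)$. Hence, by $(1_n)$ and the monotonicity of $T_n$,

$$\begin{aligned}0\geqslant\langle T_nu_n,u_n-y_n\rangle&=\langle T_nu_n,u_n-z_n\rangle+o(1)\\ &\geqslant\langle T_nz_n,u_n-z_n\rangle+o(1)=\langle Tv,u-v\rangle+o(1).\end{aligned} \tag{2.2}$$

Thus $\langle Tv,u-v\rangle\leqslant0$ for all $v\in K$, and $u\in S(T,K)$ by Lemma 2.1.

Now take $v=u$. Both ends of (2.2) tend to $0$, so $\langle T_nu_n,u_n-y_n\rangle\to0$. This quantity differs from the one in (1.1) by $\langle T_nu_n,u-y_n\rangle+\langle Tu,u_n-u\rangle$, which tends to $0$. So (1.1) holds. Under III it follows that $\beta(\|u_n-u\|)\to0$, and therefore $u_n\to u$. ∎

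*Proof of* (b). A bounded sequence of solutions has a weakly convergent subsequence, and by (a) every such limit lies in $S(T,K)$. This is the first assertion. If $S(T,K)=\{u\}$, each subsequence of a bounded $(u_n)_{n\in N}$ has a further subsequence with weak limit $u$. Hence $u_n\rightharpoonup u$. ∎

### 2. *Existence and Boundedness*

**Lemma 2.2.** *Let $y\in K$ and $r>0$, and suppose that*

$$\langle Az,z-y\rangle>0\qquad\text{for all } z\in K \text{ with } \|z-y\|=r. \tag{2.3}$$

*Then $\varnothing\neq S(A,K)\subset B(y,r)$.*

*Proof.* The set $C=K\cap B(y,2r)$ is convex and weakly compact. For $z\in C$ consider the weakly continuous affine function $f_z(x)=\langle Az,x-z\rangle$, and put

$$U=\{u\in K:\ f_z(u)\leqslant0\ \text{ for all } z\in C\}.$$

If $u\in K$ and $\|u-y\|>r$, the segment from $y$ to $u$ contains a point $z\in C$ with $\|z-y\|=r$. Then $u-z$ is a positive multiple of $z-y$, so $f_z(u)>0$ by (2.3). Hence $U\subset B(y,r)$. In particular $K\cap B(u,r)\subset C$ for $u\in U$, and Lemma 2.1 gives $U=S(A,K)$.

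Suppose that $U$ is empty. Then finitely many of the weakly open sets $\{f_z>0\}$ cover $C$, say those given by $z_1,\dots,z_m\in C$. Write $f_i=f_{z_i}$, and let $x$ minimize the weakly continuous function

$$\Phi=\sum_i (f_i^+)^2$$

on $C$. The numbers $a_i=f_i(x)^+$ are not all zero. For each $j$, the derivative of $\Phi(x+t(z_j-x))$ at $t=0$ is non-negative, and it equals $2\sum_i a_i\,(f_i(z_j)-f_i(x))$. Thus

$$\sum_i a_if_i(z_j)\geqslant\sum_i a_if_i(x)=\sum_i a_i^2>0.$$

Multiply by $a_j$, sum over $j$, and symmetrize in $i$ and $j$:

$$0<\sum_{i,j}a_ia_j\langle Az_i,z_j-z_i\rangle=-\frac12\sum_{i,j}a_ia_j\langle Az_i-Az_j,z_i-z_j\rangle .$$

This contradicts the monotonicity of $A$. ∎

*Proof of* (c). Choose $r>0$ with $c(r)>0$. Lemma 2.2, with $y=0$, gives $\varnothing\neq S(T_n,K_n)\subset B(0,r)$ for every $n$. ∎

This proves Theorem A.

*Remark* 2.1. Remark 2.1 of (*12*) gives a variant of (c) which does not require $0\in K_n$. It assumes a function $\gamma$, with $\gamma(r)\to+\infty$ as $r\to+\infty$, such that every sequence $v_n\in K_n$ admits a bounded sequence $z_n\in K_n$ with

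$$\|v_n-z_n\|\,\gamma(\|v_n-z_n\|)\leqslant\langle T_nv_n-T_nz_n,v_n-z_n\rangle.$$

This variant follows too. Suppose that $\langle T_nv_n,v_n-z_n\rangle\leqslant0$ for large $n$. Then $v_n=z_n$ or $\gamma(\|v_n-z_n\|)\leqslant\|T_nz_n\|$, so $(v_n)$ is bounded. Apply this first to $v_n\in S(T_n,K_n\cap B(0,n))$. Such vectors exist for large $n$ by Lemma 2.2, since (2.3) is void for $r=3n$. Being bounded, they eventually lie in the interior of $B(0,n)$, and then they solve $(1_n)$ by Lemma 2.1. The same observation bounds every sequence $v_n\in S(T_n,K_n)$, so these sets are uniformly bounded for large $n$.

## 3. Non-Coercive Mappings

Fix $\alpha>0$ and put $S_0=S(T,K)$. We now prescribe a rate in I and II, and introduce a regularizing map.

**I₁.** *Condition* I *holds, and the $z_n$ can be chosen with $n^\alpha(z_n-v)\to0$ and $n^\alpha(T_nz_n-Tv)\to0$.*

**II₁.** *Condition* II *holds, together with the following.*

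(j) *For each $v\in K$ there are $y_n\in K_n$ with $n^\alpha(y_n-v)\to0$.*

(jj) *If $x_n\in K_n$, $n\in N$, converges weakly, then along a further subsequence there are $k_n\in K$ with $n^\alpha(x_n-k_n)\rightharpoonup0$.*

**(m)** *The map $M:X\to X^*$ is bounded, monotone and hemicontinuous, and $S(M,S_0)$ has at most one element.*

For strong convergence we use the condition

**III₁.** *If $v_n\rightharpoonup v$ and $\langle Mv_n-Mv,v_n-v\rangle\to0$, then $v_n\to v$.*

**Theorem C.** *Assume* I₁, II₁ *and* (m), *and let $A_n=T_n+n^{-\alpha}M$.*

(a) *If $w_n\in S(A_n,K_n)$ for $n\in N$ and $w_n\rightharpoonup w$, then $S(M,S_0)=\{w\}$ and $\langle Mw_n-Mw,w_n-w\rangle\to0$. If* III₁ *also holds, then $w_n\to w$.*

(b) *If some bounded set meets $S(A_n,K_n)$ for all large $n$, then $S(M,S_0)$ consists of one vector $w_0$. Every bounded subsequence $w_n\in S(A_n,K_n)$, $n\in N$, converges weakly to $w_0$.*

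(c) *If $S_0\neq\varnothing$ and*

$$\langle Mx,x\rangle/\|x\|\to+\infty\qquad\text{as } \|x\|\to+\infty, \tag{3.1}$$

*then there is a bounded set $B$ such that $\varnothing\neq S(A_n,K_n)\subset B$ for all large $n$.*

*Remark* 3.1. Parts (a) and (b) are Mosco's; the last clause of his (b) has $T_n$ misprinted for $A_n$. In (c) he assumes that $\langle Mx,x\rangle/\varphi(\|x\|)\to+\infty$ for a function $\varphi$ with $r/\varphi(r)$ bounded at infinity, which implies (3.1). He also requires $\|Mx\|\leqslant\varphi(\|x\|)$, and two conditions, IV₁ and IV₂, on $T_n$ and $K_n$. These last three assumptions are not needed here, because Lemma 2.2 only asks for information on a sphere of fixed radius.

## 4. Proof of Theorem C

The next lemma is the chain (2.2) with errors $o(n^{-\alpha})$.

**Lemma 4.1.** *Assume* I₁, II₁ *and* (m). *Let $v\in S_0$, and let $y_n$ be as in* (j). *If $x_n\in K_n$, $n\in N$, is bounded and $\langle A_nx_n,x_n-y_n\rangle\leqslant0$, then*

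$$\limsup\,\langle Mx_n,x_n-v\rangle\leqslant0.$$

*Proof.* Passing to subsequences, we may assume that the upper limit is a limit, that $(x_n)$ converges weakly, and that there are $k_n$ as in (jj). Take $z_n$ as in I₁. Since $(x_n)$ and $(T_nx_n)$ are bounded,

$$\begin{aligned}-n^{-\alpha}\langle Mx_n,x_n-y_n\rangle&\geqslant\langle T_nx_n,x_n-y_n\rangle\geqslant\langle T_nz_n,x_n-z_n\rangle+o(n^{-\alpha})\\ &=\langle Tv,x_n-v\rangle+o(n^{-\alpha})=\langle Tv,k_n-v\rangle+o(n^{-\alpha}).\end{aligned}$$

Here $\langle Tv,k_n-v\rangle\geqslant0$, because $v\in S_0$. Multiply by $n^\alpha$ and use $\langle Mx_n,y_n-v\rangle\to0$. ∎

*Proof of* (a) *and* (b). The maps $T$ and $A_n$ satisfy I, so $w\in S_0$ by Theorem A(a). For each $v\in S_0$, Lemma 4.1 applies to $x_n=w_n$. With the monotonicity of $M$ it gives

$$\langle Mv,w-v\rangle\leqslant\liminf\,\langle Mw_n,w_n-v\rangle\leqslant\limsup\,\langle Mw_n,w_n-v\rangle\leqslant0.$$

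By Lemma 2.1, $S_0$ is the intersection of $K$ with the closed convex sets $\{u:\langle Tz,u-z\rangle\leqslant0\}$, $z\in K$. So that lemma applies to $M$ on $S_0$, and gives $w\in S(M,S_0)$. By (m), there is no other element. Taking $v=w$ above gives $\langle Mw_n,w_n-w\rangle\to0$. Since $\langle Mw,w_n-w\rangle\to0$, the rest of (a) follows. Part (b) follows from (a) by extracting subsequences, exactly as in Theorem A. ∎

*Proof of* (c). Fix $v\in S_0$ and $y_n$ as in (j). By the monotonicity of $M$ at the points $x$ and $2v$, and by (3.1),

$$2\langle Mx,x-v\rangle\geqslant\langle Mx,x\rangle+\langle M(2v),x-2v\rangle\to+\infty\qquad\text{as } \|x\|\to+\infty.$$

Since $(y_n)$ is bounded, there is an $r>0$, independent of $n$, such that $\langle Mx,x-v\rangle\geqslant1$ whenever $\|x-y_n\|=r$. By Lemma 4.1, only finitely many $n$ can admit an $x_n\in K_n$ with

$$\|x_n-y_n\|=r\qquad\text{and}\qquad\langle A_nx_n,x_n-y_n\rangle\leqslant0.$$

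For all large $n$, therefore, Lemma 2.2 gives $\varnothing\neq S(A_n,K_n)\subset B(y_n,r)$. These balls lie in one bounded set. ∎
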